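\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,float,algorithm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\tO}{\widetilde O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\clip}{clip}

\title{Exact Policy Allocation under a Budget\\
and Local Coverage Constraints\\ in Near-Quadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study exact welfare maximization under a budget when a coverage requirement must be met in each of arbitrarily many strata. Once the admissible treatment plans of each stratum are listed, this is the multiple-choice knapsack problem. Let $n$ be the total number of plans, and let $w$ bound the difference between the integer costs of two plans of the same stratum. We give a randomized algorithm that finds an optimal allocation, for arbitrary real gains, in $O(n\log n)+w^2\log^{O(1)}w$ operations. The best previous bounds were $O(n+w^4)$ and $\tO(n+w^{7/2})$. The algorithm learns the optimal allocation from exact solutions on random subsamples, and then uses discrepancy minimization to remove dominated candidates. When a population-wide coverage floor is added and strata have bounded size, a simpler version runs in $\tO(n+w^3)$ operations.
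\end{abstract}

\section{Introduction}

Public programs usually have one budget and many obligations. Funds are pooled centrally, while the promise to reach people is made to each village, school or household.

\bigskip\noindent
As an example, take an education authority that offers tutoring at several intensities. Gains and costs differ across pupils, and every class must have a minimum number of tutored pupils. Each class thus has a \textit{menu} of admissible plans. The authority must pick one plan per class, and the classes compete for the same money.

\bigskip\noindent
\citet{Cer} formulates allocation under a budget and a coverage floor as a knapsack-type program. Since general integer programming solvers scale poorly, that paper turns to the linear programming (LP) relaxation and to greedy rules. We ask whether exactness has to be given up. With a budget alone and moderate integer costs it does not: the optimum can be found in time nearly linear in the population and nearly quadratic in the largest cost \citep{Bri24,Jin}. Those algorithms rely on treating each unit separately, which local floors and multiple treatment arms rule out. For $n$ plans and cost range $w$, the best bounds known for menus are $O(n+w^4)$ \citep{Paw} and $\tO(n+w^{7/2})$ \citep{ZhoA}, where $\tO$ hides logarithmic factors. \citet{Paw} observes that even the older cubic bound for ordinary knapsack does not seem to carry over.

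\bigskip\noindent
The paper makes three contributions. First, it solves the problem with menus exactly in $\tO(n+w^2)$ operations, however many strata there are. Second, it shows that the exact optimum can be \textit{learned}: its choices on a random fraction $q$ of the strata can be extrapolated to the whole population with $O(q^{-1}\log w)$ mistakes, with no assumption on the gains. Third, it accommodates a population-wide floor on top of the local ones in $\tO(n+w^3)$ operations.

\bigskip\noindent
Section 2 reviews earlier work. Section 3 states the problem and the main theorem. Sections 4, 5 and 6 develop the three ingredients of the proof, and Section 7 assembles them. Section 8 adds the population-wide floor. Section 9 concludes.

\section{Related Literature}

The statistical theory of treatment choice was developed by \citet{Man}, \citet{KT} and \citet{AW}. Budgets enter in \citet{BD}, and coverage floors in \citet{Cer}. With several treatment arms, \citet{Sve} solve the LP relaxation of a multiple-choice knapsack problem. We take the estimated gains as given and solve the integer problem.

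\bigskip\noindent
A second strand studies knapsack with small weights. It builds on the proximity bounds of \citet{EW} and the additive-combinatorial exchange arguments of \citet{CLMZ}, and reaches $\tO(n+w^2)$ in \citet{Bri24} and \citet{Jin}. \citet{CMZ} solve bounded integer programs with $d$ rows and entries at most $w$ in almost $w^{2d}$ time. This covers binary treatment with a fixed number of floors, but in our problem every stratum adds a row. An exponent below two requires a subquadratic algorithm for $(\min,+)$-convolution \citep{Cyg}. Recent algorithms of that kind have been applied to ordinary knapsack by \citet{ZhoB}, so we do not claim that our exponent is optimal. Our bound is, up to logarithms, the cost of reading the input and combining \textit{two} menus by enumeration.

\bigskip\noindent
Our proof combines existing tools in three ways.
\begin{itemize}
\item We bound the number of cheap alternatives to the optimum, using the sunflower construction of \citet{ES} and the addition theorem of \citet{Sch}.
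\item Random splitting confines partial costs to a range of order $w^{3/2}$ \citep{BC,HX}. We go further and predict the partial allocations themselves, by the double-sampling argument of \citet{VC} and coordinate sampling as in \citet{IM}.
\item We cancel the remaining sampling fluctuations with the vector-balancing algorithm of \citet{ALS}. This lets us compare candidates whose costs are far apart.
\end{itemize}

\section{The constrained allocation problem}

\subsection{Strata, menus and the main result}

Let $\Gamma$ be a set of strata. Stratum $\gamma$ has a finite menu of plans, and plan $o$ has a gain $v(o)\in\mathbb R$ and a cost $c(o)\in\mathbb Z_{\ge0}$. An \textit{allocation} $x$ selects one plan $x_\gamma$ from each menu. Given an integer budget $W$, the problem is
\begin{equation}\label{eq:main}
\max_x\ \sum_{\gamma}v(x_\gamma)\quad\text{s.t.}\quad\sum_\gamma c(x_\gamma)\le W.
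\end{equation}
Let $n$ be the total number of plans, and let $w\ge2$ be an integer such that costs within any one menu differ by at most $w$. Running time counts arithmetic operations, comparisons and random draws.

\begin{theorem}[Near-quadratic exact allocation]\label{thm:main}
A randomized algorithm solves \eqref{eq:main} in $O(n\log n)+w^2\log^{O(1)}w$ operations. If the problem is feasible, the output is always feasible, and it is optimal with probability at least $2/3$.
\end{theorem}

\noindent
The input is arbitrary, and the probability refers only to the algorithm's own draws. Keeping the best of $k$ runs lowers the error probability to $3^{-k}$.

\begin{corollary}[Local coverage floors]
Let $N$ units, with a binary treatment and integer costs at most $\bar c$, be divided into strata of at most $s$ units. Let each stratum have its own minimum number of treated units. The optimal allocation under a budget can be found, with the guarantee of Theorem~\ref{thm:main}, in $\tO(Ns^2\bar c+s^2\bar c^{\,2})$ operations, and in $\tO(N+\bar c^{\,2})$ if $s$ is bounded.
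\end{corollary}

\begin{proof}
Dynamic programming over count and cost finds the best admissible plan of each cost in $O(s^2\bar c)$ operations per unit. For bounded $s$, list all admissible plans instead. Apply Theorem~\ref{thm:main} with $w=s\bar c$.
\end{proof}

\subsection{Lagrangian reduction}\label{sec:red}

We may assume that $w$ exceeds any fixed constant. Put $\ell=\lceil1000\log_2w\rceil$. ``With high probability'' will mean with probability at least $1-w^{-20}$.

\medskip\noindent
Start from the best of the cheapest plans in each stratum. If this exceeds the budget, the problem is infeasible. Otherwise take the increasing segments of the concave envelopes of the menus in decreasing order of slope, until one does not fit. If all fit, we are done. If not, let $\lambda$ be the slope of the segment that does not fit, and call the current plans the \textit{defaults}. They maximize $v-\lambda c$ in every menu and leave less than $w$ of the budget unspent.

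For a plan $o$ whose stratum has default $o_0$, define its \textit{shift} and \textit{loss} by
\[
a(o)=c(o)-c(o_0),\qquad r(o)=\lambda a(o)-v(o)+v(o_0)\ge0 .
\]
For an allocation $X$ on a set of strata, $a(X)$ and $r(X)$ denote the sums over its plans, and $\|X\|=\sum_\gamma|a(X_\gamma)|$ is its \textit{size}. We write $X_C$ for its restriction to $C$, and $0$ for the default allocation. Let $d_C(X,X')$ count the strata of $C$ where $X$ and $X'$ differ, and let $d=d_\Gamma$.

Welfare exceeds that of the defaults by $\lambda a(x)-r(x)$. Hence some optimum has a shift $t^*\in[0,w)$, and every allocation of minimum loss with shift $t^*$ is optimal.

\begin{lemma}[Reduced instance]\label{lem:red}
In $O(n\log n)$ operations we can reduce to at most $4w^2$ strata and $4w^2$ non-default plans, all of positive loss. With probability $1-O(1/w)$, the reduced instance has a unique allocation $x^*$ of minimum loss with shift $t^*$. It is optimal for \eqref{eq:main}, and $d(x^*,0)<2w$.
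\end{lemma}

\begin{proof}
Take a minimizer with the fewest non-default plans. No nonempty set of their shifts sums to zero. Order these shifts by taking, whenever possible, a positive one if the running sum is nonpositive and a negative one otherwise. The running sums are distinct and lie in $(-w,w]$, so there are fewer than $2w$ terms.

For each nonzero shift, keep the best plan with that shift in each stratum, and then keep only the $2w$ best of these. A discarded plan of the minimizer can be replaced, without increasing the loss, by a retained plan of the same shift in its own stratum or in an unused one. Remove the strata left with only a default.

Finally, give each non-default plan a uniform priority in $\{1,\dots,w^3\}$. From now on a loss is a pair (loss, priority), added coordinatewise and compared lexicographically. By the isolation lemma \citep{MVV}, the minimizer is unique with probability at least $1-4w^2/w^3$. Losses are now positive, so the first paragraph applies to it.
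\end{proof}

\noindent
We condition on this event. Uniqueness has a consequence that we use throughout:
\begin{equation}\label{eq:her}
\text{for every $C$, $x^*_C$ is the unique minimum-loss allocation on $C$ with its shift.}
\end{equation}

\begin{remark}[Plan of the proof]
We split the strata recursively and keep at each node $C$ a list that contains $x^*_C$. There are about $1/q$ nodes holding a fraction $q$ of the strata, so each may examine only $\tO(qw^2)$ pairs of entries. Section 4 shows that one of the two lists being combined can be cut short. Section 5 divides the lists into clusters, so that only corresponding clusters are combined. Section 6 ensures that few clusters are large.
\end{remark}

\section{Scarcity of cheap alternatives}

\begin{definition}[Crowding]
If $x^*_C\ne0$, let
\[
\cA(C)=\{a(X):\ X\text{ is an allocation on }C,\ r(X)\le r(x^*_C),\ \|X\|\le2\|x^*_C\|\},
\]
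and let $\kappa(C)$ be the largest number of elements of $\cA(C)$ among $w$ consecutive integers. If $x^*_C=0$, put $\kappa(C)=0$.
\end{definition}

\noindent
A single set can have crowding $w$. The next result says that an entire partition cannot have much more. We use two classical facts.
\begin{itemize}
\item \citep{ER} Among more than $h!(p-1)^h$ distinct sets of size $h$, there are $p$ whose pairwise intersections all coincide.
\item \citep{Sch} Let $A,B$ be finite subsets of an abelian group, both containing $0$. If $0+0$ is the only representation of $0$ in $A+B$, then $|A+B|\ge|A|+|B|-1$.
\end{itemize}

\begin{proposition}[Total crowding]\label{prop:crowd}
For disjoint sets $C_1,C_2,\dots$ of strata, $\sum_j\kappa(C_j)=O(w\ell^4)$.
\end{proposition}

\begin{proof}
Discard the sets with $x^*_{C_j}=0$; fewer than $2w$ remain. Put $T=\|x^*\|$ and $T_j=\|x^*_{C_j}\|$. Since $\kappa(C_j)\le5T_j$, we may assume $T>w\ell^4$.

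\medskip\noindent\textit{Step 1: Batches.}
Let $U=T/(400\ell^3)$. There are $O(\ell^3)$ sets with $T_j>U$, and each contributes at most $w$. Divide the others into $O(\ell^3)$ batches with $\sum T_j\le2U$, and fix one batch.

\medskip\noindent\textit{Step 2: Many bundles with the same shift.}
Outside the batch, the positive shifts of $x^*$ total at least $(T-w)/2-2U\ge T/3$. So some interval $[b,2b)$, with $b\le w$, contains $k$ of them, where $kb\ge T/(6\ell)$. In particular $k\ge\ell^3/6$. Put $p=\lfloor k/(4\ell^2)\rfloor\ge2$. Among the $\ell$-element subsets of these $k$ strata, at least
\[
(k/\ell)^\ell/(\ell w)\ge(\ell p)^\ell>\ell!\,(p-1)^\ell
\]
have the same total shift. Choose $p$ of them with a common pairwise intersection, and delete that intersection. We obtain $p$ disjoint bundles with the same shift $Q\in[b,\ell w]$, and $pQ\ge T/(48\ell^3)>6U$.

\medskip\noindent\textit{Step 3: Exchange.}
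For $j$ in the batch, let $D_j$ be the set of positive elements of $\cA(C_j)-a(x^*_{C_j})$. They are at most $3T_j$. Suppose that a nonempty selection of at most one element from each $D_j$ has sum $mQ$ for an integer $m$. Then $1\le m\le p$. Substitute the corresponding allocations into $x^*$, and reset $m$ bundles to their defaults. The shift is unchanged and the loss falls, which is impossible.

Thus no element of $D_j$ is divisible by $Q$, and Scherk's theorem applies repeatedly to the sets $\{0\}\cup(D_j\bmod Q)$. It gives $\sum_j|D_j\bmod Q|<Q$. A residue class meets $w$ consecutive integers at most $w/Q+1$ times. So the sets $D_j$ contribute at most $w+Q=O(w\ell)$ to the crowding of the batch.

The negative elements are handled in the same way, using the negative shifts of $x^*$, and zero contributes one per set. Summing over the batches completes the proof.
\end{proof}

\section{Learning the optimum from random subsamples}

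\subsection{Random trees and reference allocations}

A random set of \textit{density} $q$ contains each stratum independently with probability $q$. All densities are powers of two. The \textit{tree} of such a set is obtained by splitting it recursively with independent fair coins, until the density is at most $w^{-6}$. Only nonempty nodes are stored.

\begin{definition}[Reference family]\label{def:ref}
A reference family $\cR_q$ is a set of at most $w^3$ allocations $S$ on $\Gamma$, each satisfying
\[
d(S,0)\le2w+\ell/q,\qquad|a(S)|\le w(1+\ell/q).
\]
It is \emph{accurate} if one of its members satisfies $d(S,x^*)\le\ell/q$.
\end{definition}

\noindent
For $q\le1/w$ we take $\cR_q=\{0\}$, which is accurate. The families with $1/w<q\le1/4$ are built in increasing order of $q$, one per \textit{round}. Each round uses fresh randomness, so its nodes are independent of all earlier families. Put $\Phi_q=\ell\sqrt{1+qw}$.

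\begin{lemma}[Sampling]\label{lem:samp}
With high probability, a node $C$ of density $q$ satisfies $|a(x^*_C)|\le w\Phi_q$, as well as
\begin{equation}\label{eq:samp}
d_C(S,S')\le2q\,d(S,S')+\ell,\qquad q\,d(S,S')\le2d_C(S,S')+\ell
\end{equation}
for all $S,S'$ among $0$, $x^*$ and the members of earlier families.
\end{lemma}

\begin{proof}
The variable $a(x^*_C)$ is a sum of independent terms bounded by $w$, with mean at most $w$ and variance at most $2qw^3$. Bernstein's inequality gives the first claim. The count $d_C(S,S')$ is binomial with mean $q\,d(S,S')$. By Chernoff's bounds, each inequality in \eqref{eq:samp} fails with probability at most $e^{-\ell/8}$, and there are at most $w^7$ pairs.
\end{proof}

\subsection{Extrapolation}\label{sec:extra}

In round $q$, assign the strata independently and uniformly to $1/q$ sets $Z_0,Z_1,\dots$. For $j\ge1$ put $Y_j=Z_0\cup Z_j$, a set of density $2q$. On each $Y_j$ we compute a list $L_j$ of at most $w^3$ allocations. This list depends only on $Y_j$, the earlier families and fresh coins. \textit{It does not depend on which strata of $Y_j$ belong to $Z_0$.}

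The \textit{extension} of $X\in L_1$ equals $X$ on $Y_1$. On $Z_j$, for $j\ge2$, it copies any entry of $L_j$ that agrees with $X$ on $Z_0$. It is undefined if some $L_j$ has no such entry.

\begin{proposition}[Extrapolation]\label{prop:learn}
With high probability the following holds. If $x^*_{Y_j}\in L_j$ for every $j$, then the extension of $x^*_{Y_1}$ exists and differs from $x^*$ in at most $\ell$ strata of each $Z_j$.
\end{proposition}

\begin{proof}
Given $Y_j$ and $L_j$, each stratum of $Y_j$ lies in $Z_0$ independently with probability $1/2$. An entry that differs from $x^*$ in more than $\ell$ strata therefore agrees with $x^*$ on $Z_0$ with probability at most $2^{-\ell}$. Take a union bound over the entries and over $j$.
\end{proof}

\noindent
This extension is within distance $\ell/q$ of $x^*$. It therefore satisfies both inequalities of Definition~\ref{def:ref}.

\subsection{Matching and labels}

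Let $P$ be a node with children $C,C'$ of density $q$. For an allocation $X$ on $C$, consider the descendants of $C$ at the first level having more than $5\ell$ nodes. Let $S(X)$ be any member of $\cR_{q/2}$ that agrees with $X$ on one of them. We call $X$ \textit{matched} if $S(X)$ exists and $d_C(X,S(X))\le41\ell^2$. The same definition applies on $C'$.

The \textit{probes} of $P$ are its descendants at the first level having more than $82\ell^2$ nodes. Given a probe $E$, the \textit{label} of a matched $X$ is the restriction $S(X)_E$. If $q/2\le1/w$, we simply put $S(X)=0$ and use a single probe and a single label.

\begin{lemma}[Matching]\label{lem:match}
Suppose that $\cR_{q/2}$ is accurate and that \eqref{eq:samp} holds at every node of the round. Then:
\begin{enumerate}[label=(\roman*)]
\item $x^*_C$ is matched, and $d_D(S(x^*_C),x^*)\le41\ell^2$ at every node $D$ of the round with density at most $2q$;
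\item for some probe, $x^*_C$ and $x^*_{C'}$ have the same label;
\item if matched allocations $X,X'$ on $C$ have the same label, then $d_C(X,S(X'))\le200\ell^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $q/2\le1/w$ is immediate from \eqref{eq:samp}. Otherwise, a reference within distance $2\ell/q$ of $x^*$ differs from it in at most $5\ell$ strata of $C$, so $S(x^*_C)$ exists. Whichever reference is chosen agrees with $x^*$ on a node of density at least $q/(10\ell)$. By \eqref{eq:samp} it is within distance $10\ell^2/q$ of $x^*$, and (i) follows.

The references of $x^*_C$ and $x^*_{C'}$ thus differ in at most $82\ell^2$ strata of $P$, which gives (ii).

Two references that agree on a probe are within distance $82\ell^3/q$. They differ in at most $164\ell^3+\ell$ strata of $C$, which gives (iii).
\end{proof}

\section{Removing dominated candidates}

Fix a probe. The \textit{clusters} of a list are its classes of equal label, and its \textit{energy} is the sum of the squared cluster sizes. By the Cauchy--Schwarz inequality, two lists with energies $e$ and $e'$ contain at most $\sqrt{ee'}$ pairs with the same label.

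\bigskip\noindent
Keeping one entry per shift does not make the energy small enough, because sampling noise places different clusters at very different shifts. However, \eqref{eq:her} lets us compare entries on any subset $H$ of the strata. We choose an $H$ that omits few strata and brings most of $M$ given clusters into a common range of length $\tO(w\sqrt M)$.

\subsection{Balanced subsets}

We use the following theorem of \citet{ALS}. Given $k$ vectors in $\mathbb R^M$ of Euclidean norm at most one, a randomized algorithm finds signs for which the signed sum has maximum norm $O(\log(kM/\beta))$, with probability $1-\beta$. Its running time is linear in the number of nonzero entries.

\begin{lemma}[Balanced subsets]\label{lem:bal}
With high probability, a node $C$ of density $q$ has the following property with respect to an earlier family $\cR_{q/2}$. For \emph{every} choice of $M\le1+qw$ members $S^1,\dots,S^M$, one can draw $H\subseteq C$ in $\tO((1+qw)^2)$ operations so that
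\begin{enumerate}[label=(\roman*)]
\item each stratum of $C$ is omitted with probability at most $1/(50\ell)$;
\item with probability at least $9/10$, $\sum_ia(S^i_H)^2=O(\ell^8M^2w^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $g_\gamma=(a(S^i_\gamma)/w)_{i\le M}\in[-1,1]^M$ and $z=\sum_{\gamma\in C}g_\gamma$. Set
\[
\epsilon=\frac1{100\ell},\qquad\delta=\frac\epsilon{100},\qquad\mu=M\ell^7,\qquad\eta_0=\epsilon\mu .
\]
Write $|\cdot|$ for the Euclidean norm and $\clip(t,\eta)$ for the projection of $t$ onto $[-\eta,\eta]$. Consider
\[
\Psi(\xi)=\Big|z-\sum_{\gamma\in C}\xi_\gamma g_\gamma\Big|^2+\mu|\xi|^2,\qquad\xi\in[-\epsilon,\epsilon]^C .
\]
We first show that $\min\Psi=O(M^2\ell^8)$.

\medskip\noindent\textit{Step 1: Optimality conditions.}
Let $\xi$ be the minimizer, let $y=z-\sum_C\xi_\gamma g_\gamma$, and put $f_\gamma=y\cdot g_\gamma$ for all $\gamma\in\Gamma$. Then $|y|\le|z|\le w^4$ and $\xi_\gamma=\clip(f_\gamma/\mu,\epsilon)$. With
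\[
\Pi=\sum_{\gamma\in C}\min\{\epsilon|f_\gamma|,\ f_\gamma^2/\mu\}
\]
we have $\mu|\xi|^2\le\sum_C\xi_\gamma f_\gamma=\Pi$, and hence
\begin{equation}\label{eq:kkt}
\min\Psi\le|y|^2+\Pi=y\cdot z=\sum_{\gamma\in C}f_\gamma .
\end{equation}
We bound the last sum uniformly over the choice of references and over $|y|\le w^4$.

For $u\in\mathbb R^\Gamma$, let $\Delta(u)=\sum_Cu_\gamma-q\sum_\Gamma u_\gamma$. For fixed $u$ and $\theta>0$ with $\theta\max|u_\gamma|\le1/2$,
\begin{equation}\label{eq:exp}
\Pr\Big\{\Delta(u)>\theta\sum_{\gamma\in C}u_\gamma^2+\frac t\theta\Big\}\le e^{-t}.
\end{equation}
Indeed, $e^{s-s^2}\le1+s$ for $s\ge-1/2$, so $\mathbb E\exp\sum_C(\theta u_\gamma-\theta^2u_\gamma^2)\le\exp(q\theta\sum_\Gamma u_\gamma)$. This is an offset bound in the spirit of \citet{LRS}. We apply it to the terms of
\[
f=\clip(f,\eta_0)+\sum_{\eta=\eta_0,2\eta_0,4\eta_0,\dots}\psi_\eta(f),\qquad\psi_\eta(t)=\clip(t,2\eta)-\clip(t,\eta).
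\]

\medskip\noindent\textit{Step 2: Small coordinates.}
Restrict $y$ to a grid of mesh $w^{-5}$. There are $e^{O(M\ell)}$ choices of the references and of a grid point. Apply \eqref{eq:exp} to each, with $u=\clip(f,\eta_0)$ and $\theta=1/(4\mu)$. Rounding $y$ to the grid changes both sides by $O(1)$. With high probability, therefore,
\begin{equation}\label{eq:small}
\Delta(\clip(f,\eta_0))\le\Pi/4+O(M\mu\ell).
\end{equation}

\medskip\noindent\textit{Step 3: Large coordinates.}
Let $b$ be the least power of two that is at least $\max\{1,|y|\}$, and put $\tau=b\sqrt M$. Then $f/\tau$ is a convex combination of the vectors $\pm(a(S_\gamma)/w)_\gamma$ with $S\in\cR_{q/2}$. In particular, only the levels $\eta<\tau$ matter.

We use Maurey's sampling argument \citep{Pis}. Put $J=\lceil\ell\tau^2/(\delta\eta)^2\rceil$. By Hoeffding's inequality, there is a vector $\hat f$, equal to $\tau$ times an average of $J$ of those vectors, with $\max|\hat f_\gamma-f_\gamma|\le\delta\eta$. For given $M$, $b$ and $\eta$, there are at most $e^{\ell J}$ possible vectors $\hat f$, and this collection does not depend on $C$.

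Put $u=\psi_\eta(\hat f-\delta\eta)$. Then $u\le\psi_\eta(f)\le u+2\delta\eta$ and $|u_\gamma|\le\eta$. Both $u$ and $\psi_\eta(f)$ vanish where $|f_\gamma|\le\eta/2$. Let $n_\eta$ count the $\gamma\in C$ with $|f_\gamma|>\eta/2$. Applying \eqref{eq:exp} with $\theta=\delta/\eta$ and $t=2\ell J$ gives, with high probability and for all choices at once,
\[
\Delta(\psi_\eta(f))\le\Delta(u)+2\delta\eta n_\eta\le3\delta\eta n_\eta+\frac{4\ell^2Mb^2}{\delta^3\eta}.
\]
Moreover, $\sum_\eta\eta n_\eta\le4\sum_{\gamma\in C:|f_\gamma|>\eta_0/2}|f_\gamma|\le8\Pi/\epsilon$. Hence, for large $w$,
\begin{equation}\label{eq:large}
\sum_\eta\Delta(\psi_\eta(f))\le\Pi/4+O(b^2/\ell)\le\Pi/4+|y|^2/4+1 .
\end{equation}

\medskip\noindent\textit{Step 4: The population term.}
Each reference has shift at most $w(1+2\ell/q)$ in absolute value. Thus
\[
q\sum_\Gamma f_\gamma\le3\ell\sqrt M\,|y|\le|y|^2/4+9\ell^2M .
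\]
Adding this to \eqref{eq:small} and \eqref{eq:large} gives $\sum_Cf_\gamma\le(|y|^2+\Pi)/2+O(M^2\ell^8)$. By \eqref{eq:kkt}, $\min\Psi=O(M^2\ell^8)$.

\medskip\noindent\textit{Step 5: Computation.}
By \eqref{eq:samp}, the vectors $g_\gamma$, $\gamma\in C$, have $\tO((1+qw)^2)$ nonzero entries in all. Put the strata with $g_\gamma=0$ in $H$, and let $k$ be the number of remaining strata.

The Hessian of $\Psi$ is at least $2\mu I$, and its diagonal entries are at most $4\mu$. Moving a uniformly chosen coordinate halfway to its optimal value therefore multiplies the expected optimality gap by at most $1-1/(2k)$. Exact minimization along that coordinate does at least as well \citep[see][]{RT}. So, with probability $19/20$, random coordinate descent from $0$ finds $\xi$ with $\Psi(\xi)\le\min\Psi+1$ within the stated time.

\medskip\noindent\textit{Step 6: Rounding.}
The numbers $\pi_\gamma=(1-\epsilon)(1-\xi_\gamma)$ lie in $[1-2\epsilon,1]$, and $|\sum\pi_\gamma g_\gamma|^2\le\Psi(\xi)$. Round them up to multiples of $2^{-\ell}$, and then remove their binary digits one at a time \citep{LSV}. That is, for $j=\ell,\dots,1$, change each odd multiple of $2^{-j}$ by $\pm2^{-j}$. Take the signs from the algorithm of \citet{ALS}, applied to the corresponding vectors $g_\gamma/\sqrt M$, and multiply all of them by one fair random sign.

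These steps preserve expectations, which gives (i). With high probability, they change each coordinate of $\sum\pi_\gamma g_\gamma$ by $O(\ell\sqrt M)$ in total, which gives (ii).
\end{proof}

\subsection{The thinning procedure}

\begin{algorithm}[H]
\caption{Thinning at a node $C$ of density $q$}\label{alg:thin}
\begin{enumerate}
\item \emph{Input:} a probe, a number $\kappa\ge1$, and a list of matched allocations on $C$ with distinct shifts in $[-w\Phi_q,w\Phi_q]$.
\item \emph{Repeat at most $\ell^3$ times, and then report failure:}
\begin{enumerate}
\item If the energy is at most $\ell^{10}\kappa^2$, return the list.
\item Choose a power of two $p$ such that the clusters with sizes in $[p,2p)$ carry at least a fraction $1/\ell$ of the energy. Let $M$ be their number and $\cG$ their union. If $M>1+qw$, report failure.
\item Take the reference of one entry from each of these clusters, and draw $H$ by Lemma~\ref{lem:bal}.
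\item For each value of $a(X_H)$, $X\in\cG$, select one restriction $X_H$ of minimum loss. Delete the entries of $\cG$ whose restriction was not selected.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{proposition}[Thinning]\label{prop:thin}
Algorithm~\ref{alg:thin} never deletes $x^*_C$. Suppose further that the conclusions of Lemmas~\ref{lem:match} and~\ref{lem:bal} hold, that $x^*_C\ne0$, that $\kappa\ge\kappa(C)$, and that every entry satisfies $r(X)\le r(x^*_C)$ and $\|X\|\le2\|x^*_C\|$. Then the algorithm returns a list with high probability.
\end{proposition}

\begin{proof}
The first claim is \eqref{eq:her} applied to $H$. Under the further hypotheses, every restriction of every entry has its shift in $\cA(C)$. Consider an iteration that does not return. We have $4Mp^2\ge\ell^9\kappa^2$, so
\begin{equation}\label{eq:G}
|\cG|\ge Mp\ge\tfrac12\ell^{9/2}\kappa\sqrt M .
\end{equation}
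Since the shifts are distinct, we also have $|\cG|\le3\kappa\Phi_q$. Hence $M\le1+qw$.

\medskip\noindent\textit{Step 1: Few shifts occur on $H$.}
With probability $9/10$, all but $M/10$ of the chosen references have $|a(S_H)|=O(\ell^4w\sqrt M)$. The exceptional clusters contain at most $|\cG|/5$ entries. By Lemma~\ref{lem:match}(iii), all other entries satisfy $|a(X_H)|=O(\ell^4w\sqrt M)$, so they produce $O(\kappa\ell^4\sqrt M)$ different shifts. By \eqref{eq:G}, at most $3|\cG|/10$ restrictions are selected.

\medskip\noindent\textit{Step 2: Few restrictions coincide.}
Any family of distinct allocations has a member that is identified by at most logarithmically many strata. To find it, repeatedly pick a stratum on which the remaining members disagree, and keep those using a least frequent plan. Remove this member and repeat \citep[as in recursive teaching,][]{Zil}. This orders $\cG$ so that each entry is distinguished from all later ones by at most $\log_2|\cG|\le\ell/2$ strata.

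The entries whose identifying strata all lie in $H$ have distinct restrictions. Each entry fails this condition with probability at most $1/100$. So, with probability $9/10$, there are at least $9|\cG|/10$ distinct restrictions.

\medskip\noindent\textit{Step 3: Progress.}
With probability $4/5$ both events occur, and then at most $4|\cG|/10$ entries of $\cG$ survive. The energy falls by at least $0.6\,p|\cG|$, whereas the energy of $\cG$ was at most $2p|\cG|$. The total energy therefore falls by a fraction at least $1/(4\ell)$. It starts below $w^4$, so $\ell^2$ such iterations suffice. These occur within the allowed number with high probability.
\end{proof}

\section{The exact algorithm}

\begin{algorithm}[H]
\caption{Candidate list for a random set $Y$}\label{alg:list}
\begin{enumerate}
\item \emph{Leaves:} draw the tree of $Y$. The list of a leaf is the menu of its stratum. Give up if a leaf has two strata.
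\item \emph{For each node $P$, from the bottom up, with children $C,C'$ of density $q$:}
\begin{enumerate}
\item \emph{Match} the entries of $L(C)$ and $L(C')$ to $\cR_{q/2}$.
\item \emph{Thin.} For each probe $E$ and all powers of two $m\le4w^2$ and $\kappa\le2w$, sort the matched entries of $L(C)$ with $\|X\|\le m$ by increasing loss. By bisection, find a prefix on which Algorithm~\ref{alg:thin} has succeeded, and which is either the whole list or one entry shorter than a prefix on which it has failed. Call the returned list $L_{E,m,\kappa}(C)$. Do the same for $C'$.
\item \emph{Combine.} Whenever $\kappa\kappa'\le4\ell^{11}qw^2$, form all pairs with equal labels from $L_{E,m,\kappa}(C)$ and $L_{E,m',\kappa'}(C')$. Add all entries of $L(C)$ and $L(C')$, completed by defaults.
\item \emph{Select.} For each shift in $[-w\Phi_{2q},w\Phi_{2q}]$ that occurs, put one candidate of minimum loss in $L(P)$.
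\end{enumerate}
\item \emph{Output:} $L(Y)$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Exact allocation}\label{alg:main}
\begin{enumerate}
\item \emph{Reduce} the instance as in Section~\ref{sec:red}.
\item \emph{For each density $q\in(1/w,1/4]$, in increasing order:}
\begin{enumerate}
\item Draw the sets $Y_j$ of Section~\ref{sec:extra}, and compute $L_j=L(Y_j)$ by separate runs of Algorithm~\ref{alg:list}.
\item Extend each $X\in L_1$. The \emph{parent} of the extension is $S(X_C)\in\cR_{q/2}$, where $C$ is the first child of $Y_1$.
\item Put an extension in $\cR_q$ if it has a parent, differs from it in at most $42\ell^2$ strata of each $Z_j$, and satisfies the inequalities of Definition~\ref{def:ref}.
\end{enumerate}
\item \emph{Output:} run Algorithm~\ref{alg:list} on $\Gamma$, and return its feasible entry of highest welfare.
\end{enumerate}
\end{algorithm}

\noindent
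Arbitrary choices in Algorithm~\ref{alg:list} follow a fixed rule that does not use $Z_0$. If the computation gives up or exceeds its time bound, we return the defaults. The output is therefore always feasible.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Count the final run as a round. There are $O(\ell)$ rounds, and each has at most $2/q$ nodes of density $q$.

\medskip\noindent\textit{Step 1: Good events.}
A union bound covers all the high-probability statements above. With probability $1-O(\ell/w^2)$, no leaf has two strata. The sets $Y_j$ of a round contain $O(w^2)$ plans in expectation, counted with multiplicity. So, with probability $1-O(1/\ell)$, this number is at most $\ell^2w^2$ in every round.

Two siblings $C,C'$ of density $q$ are distributed as two cells of a uniformly random partition of $\Gamma$ into $1/q$ cells. By symmetry and Proposition~\ref{prop:crowd},
\[
\mathbb E[\kappa(C)\kappa(C')]=O(q^2w^2\ell^8).
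\]
By Markov's inequality, the bound
\begin{equation}\label{eq:prod}
\kappa(C)\kappa(C')\le\ell^{11}qw^2
\end{equation}
fails with probability $O(q/\ell^3)$. Summing over nodes, densities and rounds, it holds everywhere with probability $1-O(1/\ell)$.

\medskip\noindent\textit{Step 2: Correctness.}
Suppose that the earlier families are accurate. We show by induction up the tree that $x^*_P\in L(P)$. This is clear at the leaves. If $x^*_C$ or $x^*_{C'}$ is zero, then $x^*_P$ is a candidate.

Otherwise take the probe $E$ of Lemma~\ref{lem:match}(ii). Let $m$ and $\kappa$ be the least powers of two that are at least $\|x^*_C\|$ and $\kappa(C)$, respectively. By Proposition~\ref{prop:thin}, thinning succeeds on every tested prefix that does not go beyond $x^*_C$. The prefix found by bisection thus contains $x^*_C$, and so does $L_{E,m,\kappa}(C)$. The same holds for $C'$. By \eqref{eq:prod} the two lists are combined, so $x^*_P$ is again a candidate. It is selected, by \eqref{eq:her} and Lemma~\ref{lem:samp}.

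By Proposition~\ref{prop:learn} and Lemma~\ref{lem:match}(i), the extension of $x^*_{Y_1}$ is then admitted to the new family, which is therefore accurate. By induction over the rounds, $x^*\in L(\Gamma)$.

\medskip\noindent\textit{Step 3: Number of candidates.}
Every thinned list has energy at most $\ell^{10}\kappa^2$. Each combination therefore produces at most $\ell^{10}\kappa\kappa'=\tO(qw^2)$ pairs. Over all nodes of a given density, this is $\tO(w^2)$. Every other candidate is inherited from a child. Hence the lists of a round have total length $\tO(w^2)$.

\medskip\noindent\textit{Step 4: Representation.}
Store an allocation on a node as a pair of pointers to its restrictions on the two children, together with its shift, loss and size. A dictionary gives equal allocations the same identifier. In $\tO(1)$ operations we can then combine two allocations, restrict one to a descendant, change one stratum, or test equality. We can also list the first $k$ differences between two allocations in $\tO(k+1)$ operations.

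For $q>1/w$ we have $|\cR_q|\le2w\Phi_{2q}+1$, and hence
\begin{equation}\label{eq:refs}
|\cR_q|/q=\tO(w^2).
\end{equation}
Store each reference through its $\tO(1/q)$ differences from its parent. At the start of a round, distribute these differences among the sets $Z_j$. Then insert every earlier reference into the tree of each $Y_j$, by modifying its parent. In round $q$, a member of $\cR_{q'}$ needs $\tO(q/q')$ changes per tree, by \eqref{eq:samp}. By \eqref{eq:refs} the total cost is $\tO(w^2)$, and the same bound holds for the single tree of the final run.

Indexing the restrictions of $\cR_{q/2}$ at all nodes of density $q$ also costs $\tO(w^2)$, by \eqref{eq:refs}. After this, matching and labeling cost $\tO(1)$ per entry.

To form extensions, give the plans random $O(\ell)$-bit fingerprints, and sum them over $Z_0$ by one pass through the pointers. With high probability this identifies the entries that agree on $Z_0$. Each extension is then compared with its parent in $\tO(1/q)$ operations, stopping early if it fails the test. By \eqref{eq:refs}, this totals $\tO(w^2)$.

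\medskip\noindent\textit{Step 5: Cost of thinning.}
Each node runs $\tO(1)$ iterations of Algorithm~\ref{alg:thin}. Drawing $H$ costs $\tO((1+qw)^2)$. For $q\ge1/w$, the sum over the nodes of density $q$ is $\tO(qw^2)$. For $q<1/w$, the cost is $\tO(1)$ per nonempty node.

The shifts, losses and identifiers of all restrictions $X_H$ are obtained by one pass through the lists below the node. Each list lies below $O(\ell)$ nodes, so by Step 3 these passes cost $\tO(w^2)$ in all.

The algorithm thus finds an optimum within the stated time with probability $1-O(1/\ell)$, which exceeds $2/3$ for large $w$.
\end{proof}

\section{Adding a population-wide coverage floor}

Suppose now that plan $o$ treats $k(o)$ units, and add to \eqref{eq:main} the constraint $\sum_\gamma k(x_\gamma)\ge K$, for an integer $K$. The empirical problem of \citet{Cer} is the case of one unit and two plans per stratum. Here local floors and multiple treatment arms are allowed as well.

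\begin{theorem}[Local and population-wide floors]\label{thm:global}
If $k(o)\le s$ for a constant $s\ge1$, this problem can be solved in $\tO(n+w^3)$ operations, with success probability at least $2/3$.
\end{theorem}

\begin{proof}
\textit{Step 1: Reduction.}
Shifts are now pairs (cost, count) in $B=[-w,w]\times[-s,s]$. Turn both constraints into equations by adding, implicitly, enough binary strata of zero gain, each supplying one unit of slack. Solve the LP relaxation with the algorithm of \citet{Zem}. An optimal vertex has at most two fractional original strata, and the slacks need at most two more. In every stratum, take as default a plan used by this solution, and let the losses be the reduced costs. We must then find an allocation of minimum loss with a known shift $t^*\in4B$.

By the Steinitz lemma \citep{GS}, vectors in $B$ with sum zero can be ordered so that all running sums lie in $2B$. Apply this to the shifts of a minimizer with the fewest non-default plans, together with four copies of $-t^*/4$. The running sums of the shifts alone are distinct and lie in $6B$. So there are $O(w)$ non-default plans, and Lemma~\ref{lem:red} holds with $O(w)$ in place of $2w$.

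Proposition~\ref{prop:learn} and Lemma~\ref{lem:match} are unchanged. Lemma~\ref{lem:samp} now gives $a(x^*_C)\in O(\Phi_q)B$, a set with $\tO(w(1+qw))$ integer points. In Definition~\ref{def:ref} we require only $d(S,0)\le O(w)+\ell/q$.

\medskip\noindent\textit{Step 2: Leaves.}
Stop the trees at the density in $(1/(2w),1/w]$. With high probability, $x^*$ has at most $2\ell$ non-default plans in each leaf. We find them by color coding \citep{Bri17}. Color the strata of the leaf at random with $8\ell^2$ colors. For each shift, compute by dynamic programming the best allocation with at most one non-default plan per color. With high probability, one of $\ell$ repetitions finds the restriction of $x^*$. This costs $\tO(w^2)$ for each of the $\tO(w)$ leaves.

\medskip\noindent\textit{Step 3: Combination.}
Omit thinning. Combine each matched $X\in L(C)$ with all entries of $L(C')$ whose shifts lie in $a(S(X)_{C'})+41\ell^2B$. By Lemma~\ref{lem:match}(i), this produces $x^*_P$. Each $X$ has $\tO(w)$ partners, and the lists of a given density have total length $\tO(w^2)$. Selection, extension and the induction over rounds are as before. There are $\tO(w^2)$ list entries and references, each with $\tO(w)$ non-default plans, so they can be handled explicitly in $\tO(w^3)$ operations.
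\end{proof}

\section{Conclusion}

Local coverage requirements and multiple treatment arms turn budgeted allocation into a multiple-choice knapsack problem. We have shown that this problem can be solved exactly in time nearly linear in the number of plans and nearly quadratic in the cost range. The number of local requirements does not enter the exponent.

\bigskip\noindent
The result has limits. Costs must be integers, the menus must be listed, and estimation error in the gains is not addressed. The logarithmic factors are large, and we have not implemented the algorithm. With a population-wide floor we prove only a cubic bound. Whether near-quadratic time is possible in that case, and whether the randomization can be removed, remain open.

\end{document}
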